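# Non-Convexities in Structural Analysis: Generic Continuity of Moments with One Continuous Shock

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Simulation-based estimation, and the surrogate methods that speed it up, require model moments to be continuous in the structural parameters. With fixed costs or discrete options, this can fail. We study compact dynamic choice models with Lipschitz primitives, bounded transition densities and at least one continuously distributed shock. No concavity or monotonicity is assumed. For almost every $C^r$ perturbation of the flow payoff, in the sense of prevalence, the expectations of Lipschitz statistics of a finite panel are continuous at all parameter values simultaneously.

We also obtain moduli. For finite $r$, the set of $\varepsilon$-optimal actions has mean diameter at most $\varepsilon^{1/r-o(1)}$, uniformly over parameters and endogenous states. The exponent $1/r$ does not depend on any dimension and cannot be improved over this class. When $r=1$, and either the horizon is finite or a discounting condition holds, panel moments are Hölder continuous with every exponent below one. A grid of $n$ model solutions in $K$ parameters then minimizes every normalized minimum-distance criterion to within $n^{-1/K+o(1)}$, whether or not the model fits the data.

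JEL No. C15, C51, C61

## 1 Introduction

Non-convexities are a common reason to estimate a structural model. Firms invest in lumps and households pay to enter the stock market, and the costs behind such behavior can only be measured through a model. The researcher computes the moments $f(\theta)$ implied by parameters $\theta\in\mathbb R^K$ and looks for the parameters that bring them closest to the data. Individual decisions jump as $\theta$ moves. The procedure counts on these jumps washing out in the average.

Catherine et al. (2024) make this reliance explicit. They solve a model at $n$ parameter values, fit an approximation $f_n$ of $f$, and reuse it for thousands of robustness checks. Their convergence theorem needs $f$ to be continuous. They derive continuity from a property of the model's *solution*, called light discontinuity. Their conditions on *primitives* require continuous payoffs, convex constraints and a unique optimal action. As they point out, this leaves open the models with lumpy investment or participation costs.

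Two difficulties arise in such models. First, a continuous shock need not break ties. A positive mass of agents can be indifferent between two plans, and moments then jump (Example 1). Second, ruling out ties at a typical $\theta$ is not enough. A jump occurs precisely at an exceptional $\theta$, and an estimator that searches the parameter space can settle there. With $K$ parameters, the search can line up $K$ coincidences at once.

This paper shows that one continuous shock is generically enough, at all parameter values and with an explicit modulus. We consider dynamic programs on compact spaces with Lipschitz primitives and bounded transition densities. Feasible sets may be disconnected, which accommodates fixed costs. Let $y$ be one continuously distributed component of the shock, possibly persistent, and let $a$ be the action. We add a deterministic term $\xi(y,a)$ of class $C^r$ to the flow payoff. This term does not depend on $\theta$, adds no shock or state variable, and can be arbitrarily small.

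Theorem 1 states that, for finite $r$ and almost every $\xi$,

$$\sup_{\text{states, parameters}}\ \mathbb E\big[\text{diameter of the set of $\varepsilon$-optimal actions}\big]\le C\varepsilon^{\gamma}\qquad\text{for every }\gamma<1/r .$$

Strong concavity would give the exponent $1/2$. So a generic $C^2$ perturbation supplies, on average over one shock, nearly all the stability for which strong concavity is usually assumed. If $\xi$ is restricted to be linear in the action, so that it only tilts prices, the bound holds for $\gamma<1/(r+2)$. For $r=\infty$ the left side tends to zero.

Theorem 2 turns this bound into regularity of moments. Expectations of Lipschitz statistics of a finite panel are continuous on the whole parameter space. So are their long-run counterparts when the stationary distribution is unique. Suppose also that the horizon is finite, or that the discount factor times the Lipschitz constant of the feasible set in the state is below one. Then moments of dates $0,\dots,T$ are Hölder continuous with every exponent below $r^{-(T+1)}$. For $r=1$ they are almost Lipschitz, however long the panel.

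Proposition 1 shows that these exponents are exact over the class when $r\in\{1,2\}$, for every $T$, and when $T=0$, for every finite $r$. Corollary 1 gives an error bound for approximate estimation that is uniform over data, weighting matrices and moment selections.

The proof has two main ingredients. A change in payoffs confined to a narrow range of the shock has a full effect on an agent who is in that range today, but a small effect on anyone's continuation value. Near-ties at $j$ separated shock values are therefore almost as unlikely as $j$ independent events. Next, any large set of near-ties contains many such $j$-tuples at a suitable scale. Taking $j$ large gives probabilities small enough to cover all states and parameters at once.

Section 2 discusses earlier work. Section 3 presents the main results and Section 4 their limits. Section 5 gives applications and Section 6 concludes. Proofs are in the Appendix.

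## 2 Related literature

Our paper contributes first to the foundations of simulation-based estimation. Duffie and Singleton (1993) and Santos and Peralta-Alva (2005) start from continuity properties of the model's law of motion. Bounds on policy errors, as in Santos (2000), use strong concavity. Work on lumpy adjustment typically starts from an $(s,S)$ rule (see Elsby and Michaels, 2019). Another approach attaches a shock to each discrete alternative (Rust, 1987; Norets, 2010; Iskhakov et al., 2017). We need a single shock, whatever the number of discrete and continuous choices, and we do not need to know the shape of the policy.

Second, our question is a dynamic version of smoothing by aggregation. Sondermann (1975), Mas-Colell and Neuefeind (1977) and Allen (1982) obtain continuous mean demand in static economies with non-convex preferences, under dispersion conditions or generically. Cox (2020) gives conditions under which a random non-convex objective has a unique optimum. The closest result on uniformity in parameters is by Bernard and Contreras (2008). They show that one generic potential leaves finitely many ergodic minimizing measures for every Lagrangian in a finite-dimensional family. In reinforcement learning, Farahmand (2011) assumes that near-ties are rare, and Xu (2025) relates continuity of policies to uniqueness of optimal actions. We are not aware of an earlier bound on near-ties in non-convex dynamic programs that needs only one shock and is uniform over a parametric family.

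Finally, we borrow several tools. Prevalence is due to Christensen (1972) and Hunt et al. (1992), and Fraysse and Jaffard (2006) use random multiscale series to establish it. The idea that generic perturbations regularize, and that rougher ones regularize more, appears in Galeati and Gubinelli (2020). Bounding occupation times through $j$-point probabilities is classical (Geman and Horowitz, 1980). Lemma A.3 is a dynamic, multi-point version of the isolation lemma of Mulmuley et al. (1987). It uses the exponential-shift argument of Kalai and Vempala (2005). Agarwal et al. (2019) use random linear terms to stabilize static non-convex problems.

## 3 Setting and general results

### 3.1 Description and notations

We write $|\cdot|$ for the maximum norm of a vector and for the length of an interval. Actions lie in a compact set $A\subseteq[0,1]^d$, shocks in a compact metric space $Z$, and parameters in a compact set $\Theta\subset\mathbb R^K$. The endogenous state $s\in A$ is last period's action. The agent solves

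$$V(s,z;\theta)=\max_{a\in\Gamma(s,z;\theta)}Q(a,s,z;\theta),\tag{1}$$

where

$$Q=\pi(a,s,z;\theta)+\xi(y(z),a)+U(a,z;\theta),\qquad U(a,z;\theta)=\beta(\theta)\int V(a,z';\theta)\,P(dz'\mid a,z;\theta).$$

The original model corresponds to $\xi=0$.

**Assumption 1.** *There are constants $\ell\ge0$, $L\ge1$ and $\bar\beta<1$, and a probability measure $\nu$ on $Z$, such that:*

*i. $\pi$ is continuous, and Lipschitz in $(a,s,\theta)$ uniformly in $z$. The function $\beta:\Theta\to[0,\bar\beta]$ is Lipschitz.*

*ii. $\Gamma(s,z;\theta)\subseteq A$ is nonempty, compact and continuous in the Hausdorff metric $d_H$, with*
$$d_H\big(\Gamma(s,z;\theta),\Gamma(s',z;\theta')\big)\le\ell|s-s'|+L|\theta-\theta'|.$$

*iii. In total variation, $P(\cdot\mid a,z;\theta)$ is continuous, and Lipschitz in $(a,\theta)$ uniformly in $z$. Moreover $P(\cdot\mid a,z;\theta)\le L\nu$.*

*iv. $y:Z\to[0,1]$ is continuous, and $\nu(y\in I)\le L|I|$ for every interval $I$.*

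Nothing here is convex. A fixed cost is represented by a coordinate of $a$ that equals 0 or 1. The value 0 forces inaction, and the value 1 frees the choice and incurs the cost. The payoff is then Lipschitz on a disconnected feasible set. Condition (iv) asks for one continuous shock. The other components of $z$, such as age, can be discrete.

We fix $\alpha\in(0,1]$ with $\bar\beta\ell^\alpha<1$, and take $\alpha=1$ whenever $\bar\beta\ell<1$. We also take $\alpha=1$ when the horizon is finite. By this we mean that $z$ records an age, which rises by one each period until it reaches an absorbing value where $\Gamma$ is a fixed singleton.

For $r\in\{1,2,\dots,\infty\}$, the perturbation $\xi$ ranges over a space $X$ of one of two kinds. For finite $r$, each has an associated exponent $\bar\gamma$.

| Space $X$ | Elements | $\bar\gamma$ |
|---|---|---|
| $X_r$ | $\xi\in C^r([0,1]^{1+d})$ | $1/r$ |
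| $X_r^{\rm lin}$ | $\xi(y,a)=\lambda(y)\cdot a$ with $\lambda\in C^r([0,1];\mathbb R^d)$ | $1/(r+2)$ |

A Borel set $G\subseteq X$ is *prevalent* if some random element $\tilde\xi$ of $X$ satisfies $\mathbb P(\xi_0+\tilde\xi\in G)=1$ for every $\xi_0\in X$. "Almost every $\xi$" means every $\xi$ in a prevalent set. In finite dimensions this is the usual Lebesgue notion. Prevalent sets are dense, and countable intersections of them are prevalent (Hunt et al., 1992). Our $\tilde\xi$ is the explicit series (A.1), which does not depend on the payoff or the transition law.

### 3.2 Near-ties are uniformly rare

Define the set of $\varepsilon$-optimal actions and its worst-case mean diameter:

$$O_\varepsilon(s,z;\theta)=\{a\in\Gamma(s,z;\theta):Q(a,s,z;\theta)\ge V(s,z;\theta)-\varepsilon\},$$

$$\omega_\xi(\varepsilon)=\sup_{s\in A,\ \theta\in\Theta}\int\operatorname{diam}O_\varepsilon(s,z;\theta)\,\nu(dz).\tag{2}$$

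**Theorem 1** (Uniform bound on near-ties). *Let Assumption 1 hold, and let $X$ be $X_r$ or $X_r^{\rm lin}$. For almost every $\xi\in X$:*

*i. $\omega_\xi(\varepsilon)\to0$ as $\varepsilon\to0$.*

*ii. If $r<\infty$, then for every $\gamma\in(0,\bar\gamma)$ there is a constant $C$ such that $\omega_\xi(\varepsilon)\le C\varepsilon^\gamma$ for all $\varepsilon\ge0$.*

*The set of $\xi$ satisfying (i) is also a dense $G_\delta$.*

*Proof.* See Appendix A.3. □

By part (i), for **every** $(s,\theta)$ the optimal action is unique for $\nu$-almost every $z$. At such a point, the maximum theorem implies that any optimal policy is jointly continuous in $(s,z,\theta)$. The jumps of the policy are thus confined to a null set of shocks at each parameter value. This is the counterpart, for the measure $\nu$, of the "negligible discontinuity" through which Catherine et al. (2024, Definition A.1) prove continuity of moments.

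### 3.3 Continuity of moments

Draw $(a_{-1},z_{-1})$ from a fixed distribution. For $t\ge0$, draw $z_t$ from $P(\cdot\mid a_{t-1},z_{t-1};\theta)$ and let $a_t$ be optimal at $(a_{t-1},z_t;\theta)$, with ties broken lexicographically. A vector of *panel moments* is

$$f(\theta)=\mathbb E\big[h\big((a_t,z_t)_{t=-1}^T;\theta\big)\big]\in\mathbb R^M,\tag{3}$$

where $T<\infty$ and $h$ is continuous, and Lipschitz in the actions and in $\theta$ uniformly in the shocks. Adjustment and participation frequencies qualify, because they are means of a 0–1 coordinate of $a$. *Long-run moments* are defined in the same way, with $(a_{-1},z_{-1})$ drawn from the stationary distribution of $(a_t,z_t)$ at $\theta$.

**Theorem 2** (Regularity of the moment function). *Let Assumption 1 hold, and let $X$ be $X_r$ or $X_r^{\rm lin}$. For almost every $\xi\in X$, the following hold for all $T$ and $h$.*

*i. Panel moments are continuous on $\Theta$. If the stationary distribution is unique for each $\theta$, so are long-run moments.*

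*ii. If $r<\infty$, then for every $0<\kappa<(\alpha\bar\gamma)^{T+1}$ there is a constant $C$ such that panel moments satisfy*
$$|f(\theta)-f(\theta')|\le C|\theta-\theta'|^\kappa\quad\text{for all }\theta,\theta'\in\Theta.\tag{4}$$
*In particular, if $X=X_1$ and $\alpha=1$, then (4) holds for every $\kappa<1$.*

*iii. If $r<\infty$ and neither $\pi$ nor $\Gamma$ depends on $s$, then (4) holds for every $\kappa<\bar\gamma$. Suppose in addition that $P(\cdot\mid a,z;\theta)\ge c\nu_0$ for a fixed $c>0$ and probability measure $\nu_0$. Then the stationary distribution is unique, and the same bound holds for long-run moments.*

*iv. With $\kappa$ as in (ii) or (iii), replacing the optimal policy by any measurable rule with values in $O_\varepsilon$ changes panel moments by at most $C\varepsilon^\kappa$, uniformly in $\theta$.*

*Proof.* See Appendix A.4. □

Part (iii) covers models in which actions affect the future only through the distribution of the next state. Part (iv) controls the effect of solving the Bellman equation inexactly.

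## 4 What cannot be improved

### 4.1 The role of the perturbation and of the shock

Assumption 1 alone does not give continuity, even in a standard lumpy investment model.

**Example 1.** A firm with capital $k\in[0,1]$ chooses $a=(i,k')$. Either $i=0$ and $k'=k/2$, or $i=1$ and $k'\in[0,1]$. Its payoff is
$$zk(2-k)-\tfrac18(k'-k/2)-\theta i,$$
where productivity $z$ is i.i.d. uniform on $[0,1]$, $\beta=1/2$ and $\theta\in[0,3]$. Current productivity does not affect the ranking of actions. Among firms that start at $k=0$, the date-0 adjustment frequency is therefore either 0 or 1. At $\theta=0$ the firm has positive value and waiting only discounts it, so the frequency is 1. At $\theta=3$ the cost exceeds any possible gain, so the frequency is 0. The moment is discontinuous.

The continuous shock cannot be dropped either. Suppose $z$ takes finitely many values and the agent makes a static binary choice at cost $\theta$. The participation rate is then a step function of $\theta$ for every $\xi$.

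### 4.2 The exponents

Let $\|\xi\|_{C^r}$ be the largest supremum norm among the partial derivatives of order at most $r$.

**Proposition 1** (Sharpness).

*i. For each finite $r$, there is a model satisfying Assumption 1, with $K=r+1$ and with $\pi$ and $\Gamma$ independent of $s$, that has the following property. For every $\xi$ with $\|\xi\|_{C^r}\le1$, we have $\omega_\xi(\varepsilon)/\varepsilon^{1/r}\to\infty$ as $\varepsilon\to0$, and the moment $\mathbb E[a_0]$ is not Hölder continuous with exponent $1/r$.*

*ii. For each $T$, there is a finite-horizon model satisfying Assumption 1, with $K=1$, and a panel moment of the form (3) that has the following property. For every $\xi$ with $\|\xi\|_{C^2}\le1$, inequality (4) fails for all $\kappa>2^{-(T+1)}$.*

*Proof.* See Appendix A.5. □

Both failures hold on a whole ball of perturbations, so no other notion of genericity can avoid them. Part (i) shows that the range $\gamma<1/r$ in Theorem 1 is exact for $X_r$, including the exclusion of its endpoint. In particular, "almost Lipschitz" cannot be replaced by "Lipschitz." Part (ii) shows that the exponent in Theorem 2(ii) is exact for $X_2$, and that geometric decay in $T$ is unavoidable for every $r\ge2$. We do not claim optimality for $X_r^{\rm lin}$, or for $X_r$ when $r\ge3$ and $T\ge1$.

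## 5 Applications

### 5.1 Robustness checks

A robustness check is a pair $(m,W)$. Here $m\in\mathbb R^M$ is a vector of data moments, and $W$ is a positive semidefinite matrix with operator norm at most one. Sample splits and simulations from alternative models change $m$, while moment selection changes $W$. The criterion is

$$D_{m,W}(\theta)=\|W^{1/2}(m-f(\theta))\|_2 .$$

Suppose each point of $\Theta$ is within $\delta_n$ of one of the training points $\theta_1,\dots,\theta_n$. Let $f_n(\theta)$ be a weighted average of the values $f(\theta_i)$ at training points within a fixed multiple of $\delta_n$ from $\theta$. The compactly supported kernel smoother of Catherine et al. (2024) is an example. Let $\hat\theta_n(m,W)$ be any minimizer of the criterion with $f_n$ in place of $f$.

**Corollary 1** (All checks at once). *Let $\xi$, $f$ and $\kappa$ be as in Theorem 2(ii) or (iii). There is a constant $C$ such that, for all $n$ and all $(m,W)$,*

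$$D_{m,W}(\hat\theta_n)-\min_\Theta D_{m,W}\le C\delta_n^\kappa.\tag{5}$$

*If $\delta_n\to0$, then for each $(m,W)$ the distance from $\hat\theta_n$ to the set of exact minimizers tends to zero. If $X=X_1$, $\alpha=1$, and the training points form a regular grid in a box $\Theta$, the right side of (5) is $O(n^{-\kappa/K})$ for every $\kappa<1$.*

*Proof.* By (4), $\sup_\Theta\|f_n-f\|_2\le C\delta_n^\kappa$. The exact and approximate criteria differ by at most this amount, for every $(m,W)$. This gives (5). Convergence to the set of minimizers follows from continuity of $f$ and compactness of $\Theta$. On a regular grid, $\delta_n=O(n^{-1/K})$. □

The corollary assumes neither identification nor an exact fit. If the criterion grows at least linearly away from a unique minimizer, (5) bounds the parameter error as well.

No deterministic method that uses $n$ evaluations of $f$ on a box approximates $f$ uniformly at a worst-case rate better than $n^{-1/K}$ over our class. To see this, let $y$ be i.i.d. with density $1+g(\theta)(2y-1)$, where $g$ is 1-Lipschitz and $|g|\le1$. Then $\mathbb E[y]=1/2+g(\theta)/6$ for every $\xi$. By the standard argument, $n$ evaluations cannot distinguish $g=0$ from a cone of height of order $n^{-1/K}$ placed between them. Under generic $C^1$ perturbations with $\alpha=1$, non-convexities therefore cost nothing in the exponent of the approximation rate.

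### 5.2 Dynamic corporate finance

Consider the firm model of Catherine et al. (2024). Confine capital and debt to compact ranges, with capital bounded away from zero, and truncate the AR(1) productivity process to an interval. Take $y$ to be rescaled productivity. Cash flows are Lipschitz, including the kink from equity issuance, and the collateral constraint is Lipschitz in its parameter. So Assumption 1 holds.

It continues to hold after adding a fixed cost of investment, with inaction leaving capital at the larger of its depreciated value and its lower bound. If at most all of capital can be pledged, then $\ell\le1$ and $\alpha=1$. The theorems apply although the firm has two continuous choices, one discrete choice and a single persistent shock.

### 5.3 Life-cycle portfolio choice

Let the action consist of a participation indicator, savings, the equity share and the earnings record. Let $z$ contain age, income shocks and returns, and absorb survival probabilities into $\pi$. Truncate all variables to compact ranges. Impose a positive consumption floor, so that utility is Lipschitz and participation is always feasible. Assumption 1 then holds, and $\alpha=1$ because the horizon is finite. For almost every $\xi\in X_1$, the age profiles of mean wealth, participation and unconditional equity shares are Hölder continuous with every exponent below one, jointly in risk aversion, patience and the participation cost.

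## 6 Conclusion

For compact dynamic choice models with Lipschitz primitives, bounded transition densities and one continuous shock, continuity of panel moments does not require knowledge of the optimal policy. It holds at every parameter value for almost every payoff perturbation. For finitely smooth perturbations, it comes with Hölder exponents that do not depend on the number of parameters or actions.

The results are generic and do not certify a particular unperturbed model, as Example 1 shows. The constants depend on $\xi$ and may grow as $\xi$ shrinks. We also do not show that inaction regions are intervals or that moments are differentiable. Conventional standard errors need differentiability, and establishing it from primitives is a natural next step.

## References

Agarwal, N., A. Gonen, and E. Hazan, "Learning in Non-convex Games with an Optimization Oracle," *Conference on Learning Theory*, 2019.

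Allen, B., "A Non-parametric Approach to Smoothing by Aggregation over Preferences," *Journal of Mathematical Economics*, 1982, 10.

Bernard, P. and G. Contreras, "A Generic Property of Families of Lagrangian Systems," *Annals of Mathematics*, 2008, 167.

Catherine, S., M. Ebrahimian, M. Fereydounian, D. Sraer, and D. Thesmar, "Robustness Checks in Structural Analysis," NBER Working Paper 30443, revised 2024.

Christensen, J. P. R., "On Sets of Haar Measure Zero in Abelian Polish Groups," *Israel Journal of Mathematics*, 1972, 13.

Cox, G., "Almost Sure Uniqueness of a Global Minimum without Convexity," *Annals of Statistics*, 2020, 48.

Duffie, D. and K. Singleton, "Simulated Moments Estimation of Markov Models of Asset Prices," *Econometrica*, 1993, 61.

Elsby, M. and R. Michaels, "Fixed Adjustment Costs and Aggregate Fluctuations," *Journal of Monetary Economics*, 2019, 101.

Farahmand, A., "Action-Gap Phenomenon in Reinforcement Learning," *Advances in Neural Information Processing Systems*, 2011.

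Fraysse, A. and S. Jaffard, "How Smooth Is Almost Every Function in a Sobolev Space?," *Revista Matemática Iberoamericana*, 2006, 22.

Galeati, L. and M. Gubinelli, "Prevalence of ρ-Irregularity and Related Properties," arXiv preprint, 2020.

Geman, D. and J. Horowitz, "Occupation Densities," *Annals of Probability*, 1980, 8.

Hunt, B., T. Sauer, and J. Yorke, "Prevalence: A Translation-Invariant 'Almost Every' on Infinite-Dimensional Spaces," *Bulletin of the American Mathematical Society*, 1992, 27.

Iskhakov, F., T. Jørgensen, J. Rust, and B. Schjerning, "The Endogenous Grid Method for Discrete-Continuous Dynamic Choice Models with (or without) Taste Shocks," *Quantitative Economics*, 2017, 8.

Kalai, A. and S. Vempala, "Efficient Algorithms for Online Decision Problems," *Journal of Computer and System Sciences*, 2005, 71.

Mas-Colell, A. and W. Neuefeind, "Some Generic Properties of Aggregate Excess Demand and an Application," *Econometrica*, 1977, 45.

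Mulmuley, K., U. Vazirani, and V. Vazirani, "Matching Is as Easy as Matrix Inversion," *Combinatorica*, 1987, 7.

Norets, A., "Continuity and Differentiability of Expected Value Functions in Dynamic Discrete Choice Models," *Quantitative Economics*, 2010, 1.

Rust, J., "Optimal Replacement of GMC Bus Engines: An Empirical Model of Harold Zurcher," *Econometrica*, 1987, 55.

Santos, M., "Accuracy of Numerical Solutions Using the Euler Equation Residuals," *Econometrica*, 2000, 68.

Santos, M. and A. Peralta-Alva, "Accuracy of Simulations for Stochastic Dynamic Models," *Econometrica*, 2005, 73.

Sondermann, D., "Smoothing Demand by Aggregation," *Journal of Mathematical Economics*, 1975, 2.

Wang, S., J. Blanchet, and P. Glynn, "Fast Convergence of Policy Regret in Learning Stochastic Optimal Control," arXiv:2605.26361, 2026.

Xu, X., "The Policy Cliff: A Theoretical Analysis of Reward-Policy Maps in Large Language Models," arXiv:2507.20150, 2025.

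# APPENDIX

## A Proofs

Assumption 1 is in force throughout. The letter $C$ denotes a finite constant that may change from line to line. Constants in probability bounds never depend on $\xi$.

### A.1 Preliminaries

**Continuity and measurability.** By the maximum theorem, the Bellman operator is a contraction on the continuous functions on $A\times Z\times\Theta$. Its fixed point is Lipschitz in $\xi$ in the supremum norm. Hence $V$ and $Q$ are jointly continuous in their arguments and $\xi$.

It follows that $O_\varepsilon$ has a closed graph, so $\operatorname{diam}O_\varepsilon$ is upper semicontinuous in $(s,z,\theta,\xi)$. By Fatou's lemma and compactness of $A\times\Theta$, the map $\xi\mapsto\omega_\xi(\varepsilon)$ is upper semicontinuous. Since $\omega_\xi$ is nondecreasing, the sets of $\xi$ described in Theorem 1 are Borel.

**The random perturbation.** Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals 1 on $[0,1]$ and vanishes outside $(-1,2)$. A dyadic interval of level $n$ is a set $J=[k2^{-n},(k+1)2^{-n}]\subseteq[0,1]$ with $k$ an integer. Put $\psi_J(y)=\psi(2^ny-k)$.

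A dyadic cube $B$ of level $n$ is a product of $d$ such intervals, and $\psi_B(a)$ is the product of the corresponding functions. Let $B^+$ be the open cube with the same center and three times the side. Then $\psi_B=1$ on $B$ and $\psi_B=0$ outside $B^+$. Each point lies in at most $3^d$ cubes $B^+$ of a given level.

Let $\mathcal B_n$ consist of the functions $\psi_J(y)\psi_B(a)$ if $X=X_r$, and of the functions $\psi_J(y)a^l$, $1\le l\le d$, if $X=X_r^{\rm lin}$. Here $J$ and $B$ have level $n$, and $a^l$ is the $l$-th coordinate of $a$. Define

$$\tilde\xi=\sum_{n\ge1}\sigma_n\sum_{\phi\in\mathcal B_n}c_\phi\,\phi,\qquad\sigma_n=\begin{cases}2^{-rn}n^{-3}&\text{if }r<\infty,\\2^{-n^2}&\text{if }r=\infty,\end{cases}\tag{A.1}$$

where the $c_\phi$ are independent with density $\frac12e^{-|c|}$.

By Borel–Cantelli, the largest coefficient at level $n$ is almost surely $O(n)$ in absolute value. Supports have bounded overlap, so the $C^k$ norm of level $n$ is $O(n\sigma_n2^{kn})$. The series therefore converges in $X$ almost surely.

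For any $\xi_0\in X$, the payoff $\pi+\xi_0$ again satisfies Assumption 1. To prove prevalence it thus suffices to show that the conclusions hold almost surely for $\xi=\tilde\xi$. The symbol $\mathbb P$ refers to this draw. We set $p=0$ if $X=X_r$ and $p=2$ if $X=X_r^{\rm lin}$, so that $\bar\gamma=1/(r+p)$.

### A.2 Intermediate Proof Steps

The Hölder estimate within the first proof is standard; see Wang et al. (2026) for a recent version.

**Lemma A.1** (Transfer). *For each $\xi\in X$ there is a constant $C$ with the following property. Let $u=|s-s'|+|\theta-\theta'|$. For every $z$, every $\varepsilon\ge0$ and every $a\in O_\varepsilon(s,z;\theta)$, there is $a'\in O_{\varepsilon+Cu^\alpha}(s',z;\theta')$ with $|a-a'|\le Cu$.*

*Proof.* Write $x=|s-s'|$ and $v=|\theta-\theta'|$. Consider a continuous candidate value function that is bounded by $(\|\pi\|_\infty+\|\xi\|_\infty)/(1-\bar\beta)$ and has modulus $C_1x^\alpha+C_2v^\alpha$ at each $z$. Given $a\in\Gamma(s,z;\theta)$, choose $a'\in\Gamma(s',z;\theta')$ with $|a-a'|\le\ell x+Lv$. The two Bellman objectives differ by at most

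$$C(x^\alpha+v^\alpha)+\bar\beta\big[C_1(\ell^\alpha x^\alpha+L^\alpha v^\alpha)+C_2v^\alpha\big].\tag{A.2}$$

The first term accounts for the changes in $\pi$, $\xi$, $\beta$ and $P$. Its constant does not depend on $C_1$ or $C_2$.

If $\bar\beta\ell^\alpha<1$, take $C_1=C/(1-\bar\beta\ell^\alpha)$ and $C_2=(C+\bar\beta C_1L^\alpha)/(1-\bar\beta)$. The Bellman operator then preserves both the bound and the modulus, so $V$ has this modulus. With a finite horizon, apply this argument with $\ell=0$ at the absorbing age, and then use (A.2) with $\alpha=1$ at each earlier age.

In both cases, $|V(s,z;\theta)-V(s',z;\theta')|$ and $|Q(a,s,z;\theta)-Q(a',s',z;\theta')|$ are at most $Cu^\alpha$. The claim follows. □

**Lemma A.2** (Local changes have small effects on the future). *If $|\xi(y,a)-\xi'(y,a)|\le g(y)$ for all $(y,a)$, the corresponding continuation values satisfy*
$$\|U-U'\|_\infty\le\frac{L^2}{1-\bar\beta}\int_0^1g(y)\,dy .$$

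*Proof.* By (1), $|V-V'|\le g(y(z))+\|U-U'\|_\infty$. Under every transition law, $y$ has a density bounded by $L^2$. Integrating gives $\|U-U'\|_\infty\le\bar\beta\big(L^2\int g+\|U-U'\|_\infty\big)$. □

Let $C_0=3L^2/(1-\bar\beta)$. In the next two lemmas, fix $(s,\theta)$, $\varepsilon>0$ and $\Delta\in\{1,\frac12,\frac14,\dots\}$, and define the random set of near-ties

$$E=\{z:\operatorname{diam}O_\varepsilon(s,z;\theta)\ge\Delta\}.$$

**Lemma A.3** (Simultaneous isolation). *Let $j\ge1$ and $\rho=2^{-n}\le\Delta/(16C_0j)$. Let $z_1,\dots,z_j\in Z$ be such that the values $y_i=y(z_i)$ are pairwise at least $2\rho$ apart. Then*

$$\mathbb P(z_1,\dots,z_j\in E)\le\Big(\frac{C_d\,\varepsilon}{\sigma_n\Delta^p}\Big)^j,$$

*where $C_d=6e^33^d$.*

*Proof.* Write $\sigma=\sigma_n$, $\Gamma_i=\Gamma(s,z_i;\theta)$ and $Q_i=Q(\cdot,s,z_i;\theta)$. Choose a dyadic interval $J_i$ of level $n$ containing $y_i$. By separation, $\psi_{J_i}(y_k)$ equals 1 if $k=i$ and 0 otherwise.

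**Step 1. The effect of $j$ coefficients.** For each $i$, select one function $\phi_i\in\mathcal B_n$ whose first factor is $\psi_{J_i}$. Let $c\in\mathbb R^j$ collect their coefficients, and hold all other coefficients fixed.

Replacing $c$ by $c+t$ changes $\xi$ by at most $\sigma|t|\sum_i\psi_{J_i}(y)$. This function has integral at most $3j\rho\sigma|t|$. At $z_i$, the flow payoff changes by exactly $\sigma t_i\phi_i(y_i,a)$. Lemma A.2 therefore gives, for all $a$,

$$\big|Q_i(a;c+t)-Q_i(a;c)-\sigma t_i\phi_i(y_i,a)\big|\le C_0j\rho\sigma|t|\le\sigma\Delta|t|/16.\tag{A.3}$$

**Step 2. The case $X=X_r$.** We may assume $\varepsilon\le\sigma/3$, since otherwise the bound exceeds one. Consider tuples $\mathbf B=(B_1,\dots,B_j)$ of dyadic cubes of level $n$ such that the compact sets $\Gamma_i\cap B_i$ and $\Gamma_i\setminus B_i^+$ are all nonempty. For such a tuple, set

$$G_i=\max_{\Gamma_i\cap B_i}Q_i-\max_{\Gamma_i\setminus B_i^+}Q_i,$$

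and define the events

$$\mathcal T_{\mathbf B}=\{|G_i|\le\varepsilon\text{ for all }i\},\qquad\mathcal S_{\mathbf B}=\{G_i>0\text{ for all }i\}.$$

If $z_i\in E$, there are two $\varepsilon$-optimal actions at distance at least $\Delta\ge2\rho$. If $B_i$ contains the first, the second lies outside $B_i^+$, and so $|G_i|\le\varepsilon$. The event in the lemma is thus contained in $\bigcup_{\mathbf B}\mathcal T_{\mathbf B}$.

On $\mathcal S_{\mathbf B}$, every optimal action at $z_i$ lies in $B_i^+$. At most $3^{dj}$ of these events can occur together, so

$$\sum_{\mathbf B}\mathbb P(\mathcal S_{\mathbf B})\le3^{dj}.\tag{A.4}$$

We now compare $\mathcal T_{\mathbf B}$ with $\mathcal S_{\mathbf B}$. Apply Step 1 with $\phi_i=\psi_{J_i}\psi_{B_i}$, and condition on all other coefficients. By (A.3),

$$|G_i(c+t)-G_i(c)-\sigma t_i|\le\sigma|t|/8.\tag{A.5}$$

Suppose $\mathcal T_{\mathbf B}$ occurs at some $c^0$; otherwise its conditional probability is zero. If it also occurs at $c^0+t$, take $i$ with $|t_i|=|t|$ in (A.5). This gives $\frac78\sigma|t|\le2\varepsilon$, and hence $|t|\le3\varepsilon/\sigma\le1$. So the values of $c$ at which $\mathcal T_{\mathbf B}$ occurs have volume at most $(6\varepsilon/\sigma)^j$.

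For $t\in[1,2]^j$, on the other hand, (A.5) gives $G_i(c^0+t)\ge-\varepsilon+\sigma-\sigma/4>0$ for every $i$. So $\mathcal S_{\mathbf B}$ occurs on a cube of volume one.

Both sets lie in $c^0+[-1,2]^j$, where the density of $c$ varies by a factor of at most $e^{3j}$. Integrating over the other coefficients yields

$$\mathbb P(\mathcal T_{\mathbf B})\le(6e^3\varepsilon/\sigma)^j\,\mathbb P(\mathcal S_{\mathbf B}).$$

Summing over $\mathbf B$ and using (A.4) proves the claim.

**Step 3. The case $X=X_r^{\rm lin}$.** If $z_i\in E$, there are a coordinate $l_i$ and a multiple $u_i\in[0,1)$ of $\Delta/2$ such that both $\{a^{l_i}\le u_i\}$ and $\{a^{l_i}\ge u_i+\Delta/2\}$ contain an $\varepsilon$-optimal action. There are at most $(2d/\Delta)^j$ choices of $(l_i,u_i)_{i\le j}$. Fix one for which both sets meet $\Gamma_i$ for every $i$. Let $G_i$ be the maximum of $Q_i$ over feasible actions in the second set, minus its maximum over feasible actions in the first.

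Apply Step 1 with $\phi_i=\psi_{J_i}(y)a^{l_i}$. The change in the flow payoff moves $G_i$ by at least $\sigma\Delta|t_i|/2$, in the direction of $t_i$. By (A.3),

$$|G_i(c+t)-G_i(c)|\ge\sigma\Delta\big(|t_i|/2-|t|/8\big).$$

Any two values of $c$ at which all $|G_i|\le\varepsilon$ are therefore within $6\varepsilon/(\sigma\Delta)$ of each other. Since the density of $c$ is at most $2^{-j}$, this event has probability at most $(6\varepsilon/(\sigma\Delta))^j$. A union bound gives $(12d\varepsilon/(\sigma\Delta^2))^j$, and $12d\le C_d$. □

**Lemma A.4** (From points to sets). *Let $j\ge1$ and $\eta\in(0,\frac12]$. Let $b$ be a power of $\frac12$ with $b\le1/(16C_0j)$ and $5jb^\eta\le\frac12$. For every $\delta\in(0,1]$,*

$$\mathbb P\big(\nu(E)\ge\delta\big)\le\sum_I\Big(\frac{2LC_d\,\varepsilon\,|I|^{1-\eta}}{\delta\,\Delta^p\,\sigma_{n(I)}}\Big)^j.\tag{A.6}$$

*The sum is over dyadic intervals with $|I|\ge(\delta/L)^{1/(1-\eta)}$, of which there are at most $2(L/\delta)^2$. The level $n(I)$ is defined by $2^{-n(I)}=b\min(|I|,\Delta)$.*

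*Proof.* **Step 1. Choosing the scale.** Suppose $\nu(E)\ge\delta$, and let $\mu(I)=\nu(E\cap\{y\in I\})$. The ratio $\mu(I)/|I|^\eta$ is at least $\delta$ for $I=[0,1]$, and it is at most $L|I|^{1-\eta}$ for every $I$. It therefore attains its maximum over dyadic intervals. A maximizer $I$ satisfies

$$\mu(I)\ge\delta|I|^\eta,\qquad|I|\ge(\delta/L)^{1/(1-\eta)}.$$

Let $\rho=2^{-n(I)}$. By maximality, every dyadic interval $J$ of length $\rho$ has $\mu(J)\le(\rho/|I|)^\eta\mu(I)\le b^\eta\mu(I)$.

**Step 2. Counting separated tuples.** Let $N_I$ be the $\nu^{\otimes j}$-measure of the tuples in $(E\cap\{y\in I\})^j$ whose $y$-values are pairwise at least $2\rho$ apart. Choose the points one at a time. Each earlier point excludes a range covered by five dyadic intervals of length $\rho$. The total excluded mass is at most $5jb^\eta\mu(I)\le\mu(I)/2$. Hence

$$N_I\ge(\delta|I|^\eta/2)^j.\tag{A.7}$$

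**Step 3. Taking expectations.** Define $N_I$ in the same way for each fixed $I$ in the sum. Fubini's theorem and Lemma A.3 give

$$\mathbb E[N_I]\le(L|I|)^j\Big(\frac{C_d\varepsilon}{\sigma_{n(I)}\Delta^p}\Big)^j.$$

The event $\nu(E)\ge\delta$ implies (A.7) for at least one such $I$. Markov's inequality and a union bound give (A.6). □

### A.3 Proof of Theorem 1

Steps 1–3 assume $r<\infty$. Fix $\gamma\in(0,\bar\gamma)$.

**Step 1. A tail bound at a fixed state and parameter.** Choose $\eta\in(0,\frac12]$ so small that

$$q=p+\frac{r+\eta}{1-\eta}\quad\text{satisfies}\quad\gamma q<1.$$

We have $\sigma_n\ge C^{-1}2^{-(r+\eta)n}$. Consider a term of (A.6). If $|I|\le\Delta$, the lower bound on $|I|$ gives

$$\frac{|I|^{1-\eta}}{\delta\,\sigma_{n(I)}}\le C\delta^{-1}|I|^{-(r-1+2\eta)}\le C\delta^{-(r+\eta)/(1-\eta)}.$$

If $|I|>\Delta$, the same ratio is at most $C\delta^{-1}\Delta^{-(r+\eta)}$. In either case it is at most $C(\delta\Delta)^{-(q-p)}$. Hence, for every $j$,

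$$\mathbb P\big(\nu(E)\ge\delta\big)\le C\delta^{-2}\big(\varepsilon(\delta\Delta)^{-q}\big)^j.\tag{A.8}$$

Here $C$ depends on $j$ and $\eta$, but not on $s$, $\theta$, $\varepsilon$, $\Delta$ or $\delta$.

**Step 2. A net of states and parameters.** Let $\varepsilon=2^{-k}$ with $k\ge1$. Take a deterministic $\varepsilon^{2/\alpha}$-net of $A\times\Theta$ with at most $C\varepsilon^{-2(d+K)/\alpha}$ points. Apply (A.8) at each net point, for each power $\Delta$ of $\frac12$ in $[\varepsilon^\gamma,1]$, with $\delta=\varepsilon^\gamma/\Delta$. The probability that $\nu(E)\ge\delta$ in at least one of these cases is at most

$$Ck\,\varepsilon^{\,j(1-\gamma q)-2-2(d+K)/\alpha}.$$

For $j$ large enough, this is summable in $k$. By Borel–Cantelli, almost surely none of these events occurs for large $k$.

Every $x\in[0,1]$ satisfies $x\le2\varepsilon^\gamma+\sum_\Delta2\Delta\,\mathbf 1\{x\ge\Delta\}$, where the sum is over the same values of $\Delta$. So for large $k$, at every net point,

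$$\int\operatorname{diam}O_\varepsilon\,d\nu\le2(k+2)\varepsilon^\gamma.\tag{A.9}$$

**Step 3. All states and parameters.** Fix a realization of $\xi$ for which (A.9) holds for large $k$. Let $(s,\theta)$ be arbitrary, and let $(s',\theta')$ be a nearest net point. By Lemma A.1, each element of $O_{\varepsilon/2}(s,z;\theta)$ is within $C\varepsilon^2$ of $O_{\varepsilon/2+C\varepsilon^2}(s',z;\theta')$. For large $k$, the latter set is contained in $O_\varepsilon(s',z;\theta')$. Therefore

$$\omega_\xi(\varepsilon/2)\le2(k+2)\varepsilon^\gamma+C\varepsilon^2.$$

Since $\omega_\xi$ is nondecreasing and at most one, this proves the bound in part (ii) for every exponent below $\gamma$. Letting $\gamma\uparrow\bar\gamma$ along a sequence proves (ii), and hence (i), for finite $r$.

**Step 4. The case $r=\infty$.** Fix a power $\Delta$ of $\frac12$, and take $\delta=\Delta$ and $\eta=\frac12$. The sum in (A.6) is finite and its index set does not depend on $\varepsilon$. So $\mathbb P(\nu(E)\ge\Delta)\le C\varepsilon^j$, with $C$ depending on $\Delta$ and $j$.

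Choose $j>2(d+K)/\alpha$. The same net and transfer arguments show that, almost surely, $\omega_\xi(\varepsilon/2)\le2\Delta+C\varepsilon^2$ for large $k$. Letting $\Delta\to0$ proves (i).

**Step 5. Category.** The set in (i) equals $\bigcap_m\bigcup_k\{\xi:\omega_\xi(1/k)<1/m\}$. It is a $G_\delta$ by upper semicontinuity, and it is dense because it is prevalent. □

### A.4 Proof of Theorem 2

Fix $\xi$ satisfying the conclusions of Theorem 1.

**Step 1. Coupling two panels.** Let $(a_t,z_t)$ follow the optimal policy at $\theta$. Let $(a_t',z_t')$ follow a rule with values in $O_\varepsilon$ at $\theta'$. Put $\tau=|\theta-\theta'|+\varepsilon$. Since $h$ is bounded, we may assume $\tau\le1$.

Use the same initial draw for both panels, and at each date couple the two shock distributions maximally. Let $u_t=|a_t-a_t'|$ if the shocks have agreed through date $t$, and $u_t=1$ otherwise. Then $u_{-1}=0$, and the two moment vectors differ by at most

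$$C\Big(\tau+\sum_{t=-1}^T\mathbb E u_t\Big).\tag{A.10}$$

Suppose the shocks have agreed through $t-1$. They disagree at $t$ with conditional probability at most $C(u_{t-1}+\tau)$. If they agree, Lemma A.1 moves $a_t'$ to a nearly optimal action of the first problem, so

$$|a_t-a_t'|\le C(u_{t-1}+\tau)+\operatorname{diam}O_{C(u_{t-1}+\tau)^\alpha}(a_{t-1},z_t;\theta).$$

The conditional law of $z_t$ is at most $L\nu$. Therefore

$$\mathbb E[u_t\mid\text{past}]\le C(u_{t-1}+\tau)+L\,\omega_\xi\big(C(u_{t-1}+\tau)^\alpha\big).\tag{A.11}$$

With $C\ge1$, this also holds after an earlier disagreement.

**Step 2. Panel moments.** The function $\omega_\xi$ is bounded and tends to zero at zero. By induction on (A.11), $\mathbb Eu_t\to0$ as $\tau\to0$. With (A.10), this proves continuity.

If $r<\infty$ and $\gamma<\bar\gamma$, then (A.11) and Jensen's inequality give $\mathbb Eu_t\le C(\mathbb Eu_{t-1}+\tau)^{\alpha\gamma}$. Hence $\mathbb Eu_t\le C\tau^{(\alpha\gamma)^{t+1}}$, which proves (ii).

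If $\pi$ and $\Gamma$ do not depend on $s$, neither does $O_\varepsilon$, and we may take $\alpha=1$. Applying Lemma A.1 with $s=s'$ improves (A.11) to

$$\mathbb Eu_t\le C(\mathbb Eu_{t-1}+\tau)+L\,\omega_\xi(C\tau).\tag{A.12}$$

Thus $\mathbb Eu_t\le C\tau^\gamma$, which proves (iii) for panel moments. Taking $\theta=\theta'$ in these bounds proves (iv).

**Step 3. Continuity of long-run moments.** Let $a^*$ denote the optimal policy. For continuous $g$, the function

$$(a,z,\theta)\mapsto\int g\big(a^*(a,z';\theta),z'\big)\,P(dz'\mid a,z;\theta)$$

is continuous. Indeed, $P$ is continuous in total variation, and at each $(a,\theta)$ the policy is continuous for $\nu$-almost every $z'$, so dominated convergence applies. The same holds if $g$ also depends continuously on $\theta$ and on earlier states.

The chain is therefore Feller on a compact space and has a stationary distribution. If $\theta_n\to\theta$, joint continuity implies that every weak limit of stationary distributions at $\theta_n$ is stationary at $\theta$. Under uniqueness, the stationary distribution is weakly continuous in $\theta$. Iterating the preceding observation shows that $\mathbb E[h\mid a_{-1},z_{-1}]$ is continuous in $(a_{-1},z_{-1},\theta)$. This completes (i).

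**Step 4. Hölder continuity of long-run moments.** Under the conditions of (iii), $z_t$ is a Markov chain with kernel $R_\theta(z,\cdot)=P(\cdot\mid a^*(z;\theta),z;\theta)$. Because $R_\theta\ge c\nu_0$, this kernel contracts total variation distances by the factor $1-c$. It has a unique stationary law $\mu_\theta$, and $\mu_\theta\le L\nu$. The stationary law of $(a_t,z_t)$ is the image of $\mu_\theta$ under $z\mapsto(a^*(z;\theta),z)$.

Let $\tau=|\theta-\theta'|$ and $\gamma<\bar\gamma$. By Lemma A.1,

$$\int|a^*(z;\theta)-a^*(z;\theta')|\,\mu_\theta(dz)\le C\tau+L\,\omega_\xi(C\tau)\le C\tau^\gamma.$$

Consequently,

$$c\,\|\mu_\theta-\mu_{\theta'}\|_{TV}\le\|\mu_\theta(R_\theta-R_{\theta'})\|_{TV}\le C\tau^\gamma.$$

The two stationary initial conditions can thus be coupled so that $\mathbb Eu_{-1}\le C\tau^\gamma$. Now (A.12) and (A.10) complete (iii). □

### A.5 Proof of Proposition 1

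**Part (i).** Let $A=\Gamma=\{0,1\}$, let $z=y$ be i.i.d. uniform on $[0,1]$, and let $\beta=1/2$. Set

$$\pi=a\sum_{k=0}^r\theta_ky^k,\qquad\Theta=[-3,3]^{r+1}.$$

The action has no effect on the future. Given $\xi$ with $\|\xi\|_{C^r}\le1$, choose $\theta^*\in[-2,2]^{r+1}$ to cancel the degree-$r$ Taylor polynomial of $\xi(y,1)-\xi(y,0)$ at $y=0$. At $\theta^*$, the advantage of $a=1$ is a function $R(y)=o(y^r)$.

Let $v(\varepsilon)$ be the Lebesgue measure of $\{|R|<\varepsilon\}$. For each $b>0$, this set contains $[0,(\varepsilon/b)^{1/r})$ once $\varepsilon$ is small. So $v(\varepsilon)/\varepsilon^{1/r}\to\infty$. Both actions are $\varepsilon$-optimal on this set, so $\omega_\xi(\varepsilon)\ge v(\varepsilon)$. Moreover, raising the constant coefficient from $\theta_0^*-\varepsilon$ to $\theta_0^*+\varepsilon$ raises $\mathbb E[a_0]$ by at least $v(\varepsilon)$.

**Part (ii).** In the model below, the agent first makes a nearly costless choice between even and odd points of a fine grid. That choice is then passed on to successively coarser grids.

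**Step 1. The model.** Let $\Theta=[-1,1]$ and $\beta=1/2$. The shock consists of age $t$ and an i.i.d. uniform $y$. An action is $a=(w,x)$, where $x\in[0,1]$ and $w\in\{0\}\cup\{2^{1-n}:n\ge2\}$ is a permanent type. Type $n$, meaning $w=2^{1-n}$, has initial mass proportional to $n^{-2}$.

For type $n$, define grid spacings by $g_T=2^{-n}$ and $g_{t-1}=g_t^2$. At age $t\le T$, the agent must keep $w$ and choose $x_t\in g_t\mathbb Z\cap[0,1]$. Let $\chi_t$ be the piecewise linear function with $\chi_t(kg_t)=(-1)^k$. Write $[u]_b$ for $u$ truncated to $[-b,b]$. The payoff is

$$-2(x_t-\tfrac12)^2+4g_{t-1}\,\chi_{t-1}(x_{t-1})\chi_t(x_t)\,\mathbf 1\{t\ge1\}+[\theta]_{g_T}\,\chi_T(x_T)\,\mathbf 1\{t=T\}.$$

For $w=0$, every $x_t\in[0,1]$ is feasible and the last two terms are zero. After age $T$, the only action is $(0,0)$ and the payoff is zero. The statistic is $h=g_T\chi_T(x_T)$, with $h=0$ for $w=0$.

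Within a type, these functions have Lipschitz constants that do not depend on $n$. The type-dependent terms and the grid spacings of type $n$ are $O(2^{-n})$, and its distance to any smaller type is at least $2^{-n}$. So $\pi$, $h$ and $\Gamma$ are also Lipschitz across types, and Assumption 1 holds.

**Step 2. A recursion for the value of parity.** Fix a type $n$ and $\xi$ with $\|\xi\|_{C^2}\le1$. The function $x\mapsto-2(x-\frac12)^2+\xi(y,w,x)$ has an interior maximum, and its second derivative is at most 5 in absolute value. Both an even and an odd grid point lie within $g_t$ of the maximizer. So the difference $e_t(y)$ between its best even value and its best odd value satisfies $|e_t|\le3g_t^2$.

Continuation values depend on $x_t$ only through its parity. Let $H_t$ be the advantage of even over odd parity at date $t$ that comes from the continuation value and the $\theta$-term. At date 0, the total advantage of even parity is $e_0+H_0$. At date $t\ge1$ it is

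$$e_t+H_t+8g_{t-1}\chi_{t-1}(x_{t-1}).\tag{A.13}$$

The identity $\max(u+b,-b)-\max(u-b,b)=[u]_{2b}$, with $b=4g_{t-1}$, gives

$$H_T=2[\theta]_{g_T},\qquad H_{t-1}=\tfrac12\,\mathbb E\,[e_t+H_t]_{8g_{t-1}}.\tag{A.14}$$

**Step 3. Two nearby parameters with different outcomes.** Let $\tilde H_t$ solve (A.14) without truncation. Then $\tilde H_0$ is affine in $\theta$ with slope $2^{1-T}$. Choose $\theta_\pm$ such that $\tilde H_0=\pm4g_0^2$. This gives

$$\theta_+-\theta_-=2^{T+2}g_0^2=2^{T+2}\,2^{-n2^{T+1}}.\tag{A.15}$$

At these parameters, $|\tilde H_t|\le4g_t^2$ for all $t$. Indeed, $\tilde H_t=2\tilde H_{t-1}-\mathbb Ee_t$, so by induction $|\tilde H_t|\le8g_t^4+3g_t^2\le4g_t^2$, because $g_t\le\frac14$.

It follows that $|\theta_\pm|\le2g_T^2<g_T$ and, for $t\ge1$, that $|e_t+\tilde H_t|\le7g_t^2<8g_{t-1}$. No truncation binds, so $H_t=\tilde H_t$. By (A.13), parity never changes after date 0. Since $|e_0|\le3g_0^2$, it is even at $\theta_+$ and odd at $\theta_-$. The mean of $h$ for type $n$ therefore rises by $2^{1-n}$ between $\theta_-$ and $\theta_+$.

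**Step 4. Aggregation.** For every type, $\theta$ enters lifetime utility only through $\beta^T[\theta]_{g_T}\mathbb E\chi_T(x_T)$. By revealed preference, each type's mean of $h$ is nondecreasing in $\theta$. Hence

$$f(\theta_+)-f(\theta_-)\ge C^{-1}n^{-2}2^{-n}.$$

Comparing with (A.15) and letting $n\to\infty$ rules out every exponent above $2^{-(T+1)}$. □
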